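\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CAF}{\mathcal{C}_{\mathrm{AF}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
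\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\mathrm{def.}}{=}}
\newcommand{\nrm}[1]{\|#1\|_{q,l}}

\title{Optimal AFNOs: Sharp Latent Dimension and Dictionary Size for Certifiably Arbitrage-Free Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios, Limmer, Buehler, Horvath and Saqur showed that their arbitrage-free neural operator (AFNO), a softmax mixture of arbitrage-free call-price surfaces, approximates every Lipschitz operator into a uniformly controlled class of surfaces. Their theorem gives no rate, and it leaves open whether mixing can do better than nearest-neighbour lookup.

We determine the optimal rates, in the same weighted uniform norm over all strikes and maturities. We construct a decoder which is arbitrage-free for every parameter value and with which a latent dimension of $O(\eps^{-3/2})$ suffices to approximate, to accuracy $\eps$, every continuous operator from a compact subset of any RKHS into a weighted ball of call surfaces. No modulus of continuity is needed. The order $\eps^{-3/2}$ cannot be improved by any decoder, certified or not. For mixtures of fixed surfaces, the optimal dictionary size is $\exp(\Theta(\eps^{-3/2}))$ when prices are Lipschitz in maturity, and $\exp(\Theta(\eps^{-3/2}\log(1/\eps)))$ when they are H\"older of an exponent below one. These are also the orders for nearest-neighbour lookup. The lower bound follows from an inequality for the quadratic variation of butterfly prices which holds on every arbitrage-free surface.
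\end{abstract}

\section{The Cost of Arbitrage-Free Operator Learning}
\label{s:intro}

A neural operator which predicts European call prices should return a surface free of static arbitrage, whatever its input and whatever its weights. Kratsios, Limmer, Buehler, Horvath and Saqur~\cite{AFNO} obtain this certificate by letting a network choose a convex combination from a finite \emph{dictionary} of arbitrage-free surfaces, which we call \emph{atoms}. Their main result~\cite[Theorem~4.2]{AFNO} says that these arbitrage-free neural operators (AFNOs) are universal. It applies to Lipschitz operators which are defined on a reproducing kernel Hilbert space (RKHS) with a complete interpolating sequence and take values in an equicontinuous class of surfaces with controlled tails.

That theorem does not say how large the model must be. Its proof takes one atom for each point in a net of the inputs and represents each atom on a uniform grid. For the square-root modulus of continuity typical of diffusion models, this grid has at least of order $\eps^{-4}$ nodes. The authors note that they claim no advantage in dictionary size or worst-case rate over nearest-neighbour approximation. Two questions result. How many numbers must a network hand to an arbitrage-free decoder? How many atoms does a dictionary need?

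The closest earlier results do not settle either question. Softmax heads for constrained approximation are studied in~\cite{KZLD,AKP}; the estimates of~\cite{AKP} take the quantization rate of the output space as given. Noguer i Alonso~\cite[Theorem~12.3]{Noguer} proves a qualitative universality theorem for price surfaces on a compact window by covering the range of the operator. Smooth arbitrage-free decoders on grids are developed in~\cite{SANOS,DYSANOS}. Zhang~\cite{Zhang} gives sparse-grid rates for a single surface, in a weighted $L^2$ norm on a rectangle and under mixed Sobolev smoothness, and restores no-arbitrage by a separate projection. Here we answer both questions, with matching lower bounds.

\subsection{Contributions}

\subsubsection{Primary Contribution}
Our main positive result is Theorem~\ref{thm:main}, which strengthens~\cite[Theorem~4.2]{AFNO} in three ways.
\begin{enumerate}
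\item[(a)] A single certified decoder with $O(\eps^{-3/2})$ parameters, all predicted by the network, reaches accuracy $\eps$. The bound does not depend on the input space, the operator, or any modulus of continuity.
\item[(b)] In the mixture architecture, $O(\eps^{-3/2})$ parameters per atom suffice. Moreover, one dictionary of explicit size serves all operators into a given uniformly controlled class.
\item[(c)] The RKHS is arbitrary, and the operator need only be defined and continuous on the compact set of inputs.
\end{enumerate}
Item (c) uses standard arguments. The substance lies in the rates in (a) and (b).

\paragraph{Why this is challenging.}
One convex slice needs about $\eps^{-1/2}$ tangent lines~\cite{Dudley,BI}, but their positions depend on the slice and move with maturity. Prices at different strikes may also rise at different times and at any speed. The representation must therefore adapt in both variables while its slices stay ordered. It must also depend continuously on the surface, since a network has to produce it. We achieve this by probing the slices with a fixed family of parabolas and giving each probe its own clock.

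\subsubsection{Secondary Contributions}
Our negative results show that these rates are optimal, already for Lipschitz operators into uniformly controlled classes. No decoder can use a latent dimension of smaller order than $\eps^{-3/2}$ (Theorem~\ref{thm:latent}). For $L$-Lipschitz operators on \emph{any} compact set $\cK$, and prices which are H\"older in maturity with exponent $\kappa\in(0,1]$, the worst-case dictionary size is
\begin{equation}
\label{eq:summary}
\min\Big\{\cN(\cK,\eps/L),\ \exp\big(\eps^{-3/2}\,[1+(1-\kappa)\log(1/\eps)]\big)\Big\},
\end{equation}
up to constant factors in front and in $\eps$ (Theorems~\ref{thm:main} and~\ref{thm:dict}). Here $\cN$ denotes the covering number. Nearest-neighbour lookup also attains~\eqref{eq:summary}, so mixing does not improve the worst-case rate. Along the way we find the order of the metric entropy of arbitrage-free call surfaces (Corollary~\ref{cor:entropy}).

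\paragraph{Why this is important.}
Convex hulls can be far more economical than nets: every bounded subset of $\R^D$ lies in a simplex with $D+1$ vertices. One could therefore hope for a dictionary of polynomial size, and no entropy or dimension count excludes one. We show that requiring the atoms to be arbitrage-free excludes it. For the operator which sends quotes to their surface, a fixed dictionary must be exponentially large, while a certified model with predicted decoder parameters has polynomial total size (Proposition~\ref{prop:separation}).

\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes the spaces and Section~\ref{s:framework} defines the models. Upper bounds are stated in Section~\ref{s:positive} and lower bounds in Section~\ref{s:negative}. Section~\ref{s:illustration} compares the two architectures on one operator. Complete proofs are in Appendix~\ref{s:proofs}.

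\section{Preliminaries}
\label{s:prelim}

\subsection{Input Spaces: Reproducing Kernel Hilbert Spaces}
Inputs belong to a real RKHS $\cH$ over a non-empty set $\cD$, that is, a Hilbert space of functions on $\cD$ in which each evaluation $u\mapsto u(x)$ is continuous. We do not assume that $\cH$ has a sampling or an interpolating sequence. Euclidean space $\R^d$ is the case of a $d$-point set with the identity kernel.

\subsection{Output Spaces: Weighted Balls of Arbitrage-Free Call Surfaces}
Let $\CAF$ be the set of continuous functions of the form $C(T,K)=\mathbb{E}[(Z_T-K)^+]$ on $[0,\infty)^2$, where $Z$ is a non-negative martingale with $Z_0=1$. We only use the following classical description; see~\cite[Proposition~2.5]{AFNO}. A continuous function $C$ lies in $\CAF$ if and only if it is convex in $K$, non-decreasing in $T$, and
\begin{equation}
\label{eq:AF}
C(0,K)=(1-K)^+,\qquad C(T,0)=1,\qquad \lim_{K\to\infty}C(T,K)=0 .
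\end{equation}
The further condition $\partial_K^+C(T,0)\ge-1$ listed there follows from $C(T,K)\ge C(0,K)$.

The set $\CAF$ is convex. Each slice $C(T,\cdot)$ is non-increasing and $1$-Lipschitz, with values in $[0,1]$. The map $T\mapsto C(T,\cdot)$ is continuous for the supremum norm, because monotonicity in $T$ makes the limit in~\eqref{eq:AF} locally uniform in $T$. In proofs we put $C(T,K)=1-K$ for $K<0$. The extended slices are convex, non-increasing and $1$-Lipschitz on $\R$.

Following~\cite{AFNO}, let $\|G\|_{p,\lambda}\eqdef\sup_{T,K\ge0}e^{-\lambda T}(1+K)^p|G(T,K)|$. Throughout, we fix
\begin{equation}
\label{eq:exponents}
0\le q<p,\qquad \lambda>0,\qquad l>\tfrac{q}{p}\lambda .
\end{equation}
This contains the range of exponents in~\cite[Theorem~4.2]{AFNO}. Errors, continuity and covering numbers of surfaces always refer to $\nrm{\cdot}$.

\begin{definition}[Weighted Balls and Controlled Classes]
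Fix $B$ such that
\[
\cB\eqdef\{C\in\CAF:\|C\|_{p,\lambda}\le B\}
\]
is non-empty; then $B\ge1$. A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$. We set
\begin{align*}
\cY_\omega&\eqdef\big\{C\in\cB:|C(T,K)-C(T',K)|\le\omega(|T-T'|)\text{ for all }T,T',K\ge0\big\},\\
\Lambda_\omega(\delta)&\eqdef\log\Big(2+\frac{\delta}{\omega^{-1}(\delta)}\Big),\qquad\delta>0 .
\end{align*}
We call $\omega$ \emph{regular} if $\Lambda_\omega(\delta^2)=O(\Lambda_\omega(\delta))$ as $\delta\downarrow0$.
\end{definition}

Both $\cB$ and $\cY_\omega$ are convex. Since $\omega^{-1}$ is convex, $\Lambda_\omega$ is non-increasing. Since prices lie in $[0,1]$, every $C\in\cB$ and $\vartheta\in[0,1]$ satisfy
\begin{equation}
\label{eq:interp}
0\le e^{-lT}(1+K)^qC(T,K)\le B\,e^{-(l-\vartheta\lambda)T}(1+K)^{-(\vartheta p-q)} .
\end{equation}
Taking $\vartheta=q/p$ shows that $\cB$ has diameter at most $B$.

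A class is \emph{uniformly controlled}~\cite[Definition~2.9]{AFNO} if it is bounded in $\|\cdot\|_{p,\lambda}$ and has a common modulus of continuity in $(T,K)$. The class $\cY_\omega$ is uniformly controlled, with joint modulus $h+\omega(h)$. Conversely, a uniformly controlled class with bound $B$ and joint modulus $\omega_0$ lies in $\cY_\omega$, where $\omega$ is the identity plus the least concave majorant of $\min\{\omega_0,1\}$.

\begin{example}[H\"older Moduli]
\label{ex:holder}
Let $\omega(h)=L_0h^\kappa$ or $\omega(h)=h+L_0h^\kappa$, with $L_0>0$ and $0<\kappa\le1$. As $\delta\downarrow0$, we have $\Lambda_\omega(\delta)\asymp1$ if $\kappa=1$ and $\Lambda_\omega(\delta)\asymp\log(1/\delta)$ if $\kappa<1$. These moduli are regular. The modulus used for the SDE families in~\cite[Section~4.1]{AFNO} has $\kappa=1/2$.
\end{example}

\section{Arbitrage-Free Neural Operators with Envelope Decoders}
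\label{s:framework}

We keep the encoder and the backbone of~\cite{AFNO} and supply a new decoder.

\subsection{Phases 1 and 2: Sample-Based Encoder and Backbone}
A \emph{sampling network} is a map $\alpha:\cH\to\R^D$ of the form
\[
\alpha(u)=f\big(u(x_1),\dots,u(x_m)\big),
\]
where $x_1,\dots,x_m\in\cD$ and $f:\R^m\to\R^D$ is a ReLU network with one hidden layer. The mixing matrix and the softmax temperature of~\cite{AFNO} are absorbed into $f$.

\subsection{Phase 3: The Envelope Decoder}
The decoder takes the upper envelope of the intrinsic value and finitely many lines. Each line is raised into position at its own maturity.

\begin{definition}[Envelope Decoder]
For $n\in\N_+$ and $\theta=(\xi,(a_i,b_i,s_i,\tau_i)_{i=1}^n)\in\R^{4n+1}$, define the \emph{units}
\[
U_i(T,K)\eqdef\min\big\{1,\ a_i,\ e^{s_i}(T-\tau_i^+)\big\}-(b_i^++e^{\xi})K
\]
and the surface
\[
\phi^{(n)}_\theta(T,K)\eqdef\max\big\{(1-K)^+,\ U_1(T,K),\dots,U_n(T,K)\big\}.
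\]
\end{definition}

This is a max-min network in the spirit of Sill's monotonic networks~\cite{Sill}; sign constraints for option prices appear in~\cite{Dugas}. One price costs $O(n)$ operations, and no projection is needed.

\begin{proposition}[The Envelope Decoder is Certifiably Arbitrage-Free]
\label{prop:cert}
For every $\theta\in\R^{4n+1}$ we have $\phi^{(n)}_\theta\in\CAF$. The map $\theta\mapsto\phi^{(n)}_\theta$ is Lipschitz on bounded sets.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:aux}.
\end{proof}

\subsection{The End-to-End Models}
\begin{definition}[Dictionary and Single-Decoder AFNOs]
A \emph{dictionary AFNO} with atoms $G_1,\dots,G_I\in\CAF$ is a map
\[
\Phi(u)=\sum_{i=1}^I\operatorname{Softmax}(\alpha(u))_i\,G_i,
\]
where $\alpha:\cH\to\R^I$ is a sampling network. A \emph{single-decoder AFNO} with $n$ units is a map $\Phi(u)=\phi^{(n)}_{\alpha(u)}$, where $\alpha:\cH\to\R^{4n+1}$ is a sampling network. In both cases the output dimension of $\alpha$ is the \emph{latent dimension}.
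\end{definition}

Both models map all of $\cH$ into $\CAF$, for every choice of weights. The first is the model of~\cite[Theorem~4.2]{AFNO}. A model of the second kind, with a SANOS decoder, is tested numerically in~\cite[Section~6]{AFNO} but is not covered by that theorem.

\section{Positive Results: Optimal Universal Approximation}
\label{s:positive}

In this section $c_0,c_1,c_2>0$ depend only on $(p,q,\lambda,l,B)$. We begin by choosing decoder parameters continuously on the whole ball $\cB$, whose elements have no common modulus of continuity.

\begin{theorem}[Continuous Arbitrage-Free Compression]
\label{thm:selection}
For every $0<\eps<1$ there are $n\le c_0\eps^{-3/2}$ and a continuous map $\Theta_\eps:\cB\to\R^{4n+1}$ such that, for every $C\in\cB$,
\[
\phi^{(n)}_{\Theta_\eps(C)}\le C\qquad\text{and}\qquad\big\|\phi^{(n)}_{\Theta_\eps(C)}-C\big\|_{q,l}\le\eps .
\]
\end{theorem}
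\begin{proof}
See Appendix~\ref{a:selection}.
\end{proof}

\begin{setting}
\label{set:main}
The exponents satisfy~\eqref{eq:exponents}, $\cH$ is an RKHS, $\cK\subseteq\cH$ is non-empty and compact, and $\cF:\cK\to\cB$ is continuous. A map $\Phi$ is \emph{$\eps$-accurate} if $\sup_{u\in\cK}\nrm{\Phi(u)-\cF(u)}\le\eps$.
\end{setting}

\begin{theorem}[Optimal Universal Arbitrage-Free Approximation]
\label{thm:main}
For every $0<\eps<1$ there is $n\le c_1\eps^{-3/2}$ such that the following hold for all $(\cH,\cK,\cF)$ as in Setting~\ref{set:main}.
\begin{enumerate}
\item[(i)] \textbf{Latent Dimension:} There is an $\eps$-accurate single-decoder AFNO with $n$ units.
\item[(ii)] \textbf{Adapted Dictionary:} There is an $\eps$-accurate dictionary AFNO with $I=\cN(\cF(\cK),\eps/4)$ atoms of the form $\phi^{(n)}_{\theta_i}$. If $\cF$ is $L$-Lipschitz, then $I\le\cN(\cK,\eps/(4L))$.
\item[(iii)] \textbf{Universal Dictionary:} If $\cF(\cK)\subseteq\cY_\omega$ for a modulus $\omega$, there is an $\eps$-accurate dictionary AFNO whose atoms $\phi^{(n)}_{\theta_1},\dots,\phi^{(n)}_{\theta_I}$ do not depend on $(\cH,\cK,\cF)$, with
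\[
\log I\le c_1\,\eps^{-3/2}\,\Lambda_\omega\big(c_2\,\eps^{p/(p-q)}\big).
\]
For regular $\omega$, the right-hand side is $O(\eps^{-3/2}\Lambda_\omega(\eps))$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{a:main}. It has four steps.

\emph{Step 1.} On a bounded block, a slice is determined to accuracy $\eps$ by $O(\eps^{-1/2})$ values of its Moreau envelope. Each value is a non-decreasing function of maturity.

\emph{Step 2.} Each time one of these values has grown by about $\eps$, we store the corresponding tangent line as a unit. This takes $O(\eps^{-3/2})$ units. The conditions~\eqref{eq:exponents} make the cost summable over dyadic blocks, which gives Theorem~\ref{thm:selection}.

\emph{Step 3.} Counting the possible discretized histories of these monotone functions bounds the entropy of $\cY_\omega$.

\emph{Step 4.} A sampling network approximates either the selected parameters or the distances from $\cF(u)$ to the points of a net.
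\end{proof}

\begin{remark}[Other Decoders]
Let $\cF(\cK)\subseteq\cY\subseteq\cY_\omega$. The proof gives the same bounds on $I$ for any arbitrage-free decoder whose outputs approximate each element of $\cY$ arbitrarily well. This is the property of the decoder used in~\cite{AFNO}. Only the number of parameters per atom is specific to the envelope decoder.
\end{remark}

\subsection{Illustration: Parametric Families of Pricing Models}
For finite-dimensional inputs we can count every parameter of the model. The next result gives a rate for Lipschitz parameter-to-surface maps, which are the subject of~\cite[Corollary~4.5]{AFNO}.

\begin{corollary}[Total Size for Parametric Families]
\label{cor:param}
Let $\cK\subseteq[0,1]^d$ be non-empty and compact, and let $\cF:\cK\to\cB$ be $L$-Lipschitz. For $0<\eps<1$ there is an $\eps$-accurate dictionary AFNO with an affine backbone, $O(\eps^{-d})$ atoms and $O(\eps^{-d-3/2})$ parameters in total. The implied constants depend only on $(d,L,p,q,\lambda,l,B)$. The parameters depend continuously on $\cF$ for the uniform distance.
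\end{corollary}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

\section{Negative Results: The Rates Cannot Be Improved}
\label{s:negative}

Fix any modulus $\omega$. In this section $\eps_0,c_3,c_4>0$ depend only on $(p,q,\lambda,l,\omega)$. The operators in Theorems~\ref{thm:latent} and~\ref{thm:dict} are Lipschitz on all of $\cH$ and take values in a uniformly controlled class, as in~\cite{AFNO}.

\subsection{No Decoder Has a Smaller Latent Dimension}

\begin{theorem}[Latent Dimension Lower Bound]
\label{thm:latent}
Let $\cH$ be infinite-dimensional, $L>0$ and $0<\eps\le\eps_0$. There are a compact set $\cK\subseteq\cH$ and an $L$-Lipschitz map $\cF:\cH\to\cY_\omega$ with the following property. If $\alpha:\cK\to\R^D$ is continuous, $\phi$ is any map from $\R^D$ to functions on $[0,\infty)^2$, and $\phi\circ\alpha$ is $\eps$-accurate, then $D\ge c_3\eps^{-3/2}$.
\end{theorem}
\begin{proof}
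See Appendix~\ref{a:lower}. The proof uses the Borsuk--Ulam method of DeVore, Howard and Micchelli~\cite{DHM}.
\end{proof}

\subsection{Mixtures Do Not Beat Nearest Neighbours}
The atoms of a dictionary need not lie in $\cY_\omega$, or even in $\cB$. They may have kinks in strike and may rise arbitrarily fast in maturity. A lower bound therefore needs an estimate which is valid on all of $\CAF$.

\begin{proposition}[Quadratic Variation of Butterfly Prices]
\label{prop:butterfly}
Let $C\in\CAF$ and $0<h\le1$, and put
\[
\beta_j(T)\eqdef C(T,(j-1)h)-2C(T,jh)+C(T,(j+1)h).
\]
For every $M\in\N_+$ and all $0\le T_0\le\dots\le T_M$,
\[
\sum_{i=1}^{M}\sum_{j\ge1}\big(\beta_j(T_i)-\beta_j(T_{i-1})\big)^2\le6h .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{a:butterfly}.
\end{proof}

The change in a butterfly price is bounded both by butterfly prices and by calendar spreads. Its square is thus bounded by a discrete version of $\partial_TC\,\partial_{KK}C$, the parabolic Monge--Amp\`ere expression of Krylov~\cite{Krylov} and Tso~\cite{Tso}, and the sum of this expression telescopes.

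In the coordinates given by butterfly increments, all atoms therefore lie in a Euclidean ball. The class $\cY_\omega$ reaches a fixed fraction of the radius of that ball in exponentially many nearly orthogonal directions. As in the theory of polytopes with few vertices~\cite{CP}, one atom can serve only a bounded number of these directions.

\begin{theorem}[Dictionary Lower Bound]
\label{thm:dict}
Let $\cK$ be any non-empty compact subset of an RKHS $\cH$, let $L>0$ and $0<\eps\le\eps_0$. There is an $L$-Lipschitz map $\cF:\cH\to\cY_\omega$ with the following property. If $G_1,\dots,G_I\in\CAF$ and some map $\Phi:\cK\to\operatorname{co}\{G_1,\dots,G_I\}$ is $\eps$-accurate, then
\[
I\ \ge\ c_3\min\Big\{\cN(\cK,c_4\eps/L),\ \exp\big(c_3\,\eps^{-3/2}\Lambda_\omega(c_4\eps)\big)\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

The atoms may be chosen after $\cF$, and the mixing weights may be arbitrary functions of the input. Together with Theorem~\ref{thm:main} and Example~\ref{ex:holder}, this gives~\eqref{eq:summary}.

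Let $\mathcal{I}(\cY_\omega,\eps)$ be the least number of elements of $\CAF$ whose convex hull contains an $\eps$-approximation of every element of $\cY_\omega$.

\begin{corollary}[Convex Hulls versus Nets]
\label{cor:entropy}
If $\omega$ is regular then, as $\eps\downarrow0$,
\[
\log\mathcal{I}(\cY_\omega,\eps)\asymp\log\cN(\cY_\omega,\eps)\asymp\eps^{-3/2}\Lambda_\omega(\eps).
\]
For the moduli of Example~\ref{ex:holder}, this order is $\eps^{-3/2}$ if $\kappa=1$ and $\eps^{-3/2}\log(1/\eps)$ if $\kappa<1$.
\end{corollary}

\begin{corollary}[Optimality for Parametric Families]
\label{cor:paramlower}
Fix $d$ and $L$, and consider the $L$-Lipschitz maps $[0,1]^d\to\cY_\omega$ as $\eps\downarrow0$. In the worst case, an $\eps$-accurate dictionary AFNO has $I\gtrsim\eps^{-d}$ atoms. Any $\eps$-accurate approximation scheme whose $D$ real parameters depend continuously on the target has $D\gtrsim\eps^{-d-3/2}$.
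\end{corollary}

Both corollaries are proved in Appendix~\ref{a:lower}. The second shows that both orders in Corollary~\ref{cor:param} are sharp.

\section{Illustration: An Exponential Gap for the Quote-to-Surface Operator}
\label{s:illustration}

We compare the two architectures on the operator which completes call quotes to a surface. It is a noiseless version of the smoothing task in~\cite{WJG}. Enumerate the rational points of $[0,\infty)^2$ as $\cD=\{x_1,x_2,\dots\}$, and let $\cH$ be the RKHS over $\cD$ with $\|u\|_\cH^2=\sum_j2^{-j}u(x_j)^2$. Fix $\omega(h)=h^\kappa$ with $0<\kappa\le1$, and put
\[
\cK\eqdef\{C|_\cD:C\in\cY_\omega\},\qquad\cF(C|_\cD)\eqdef C .
\]

\begin{proposition}[Exponential Separation]
\label{prop:separation}
This triple $(\cH,\cK,\cF)$ satisfies Setting~\ref{set:main}. As $\eps\downarrow0$:
\begin{enumerate}
\item[(i)] every $\eps$-accurate dictionary AFNO has $\log I\gtrsim\eps^{-3/2}\Lambda_\omega(\eps)$;
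\item[(ii)] there is an $\eps$-accurate single-decoder AFNO with an affine backbone whose total number of samples, weights and units is bounded by a polynomial in $1/\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{a:separation}.
\end{proof}

\section{Conclusion}
Predicting call surfaces to accuracy $\eps$ takes a latent dimension of order $\eps^{-3/2}$, and the no-arbitrage certificate does not change this order. If the certificate is obtained by mixing fixed arbitrage-free surfaces, the worst-case cost is that of a lookup table.

These are worst-case statements, and a particular smooth model family may need far fewer atoms. For a general compact set of inputs we bound the decoder and the latent dimension, but not the hidden layer of the backbone, which is subject to the usual obstructions in operator learning~\cite{LS}. Total size is bounded in Corollary~\ref{cor:param} and Proposition~\ref{prop:separation}. For moduli which are not regular, the arguments of $\Lambda_\omega$ in our upper and lower dictionary bounds differ, and we do not claim that the bounds match.

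\appendix

\section{Notation}
\begin{itemize}
\item $\N=\{0,1,\dots\}$, $\N_+=\{1,2,\dots\}$ and $y^+=\max\{y,0\}$. The convex hull of $S$ is $\operatorname{co}S$.
\item $\cN(S,r)$ is the least number of closed balls of radius $r$, centred in $S$, which cover $S$.
\item For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. The cardinality of $S$ is $\#S$.
\item $f\lesssim g$ means $f\le cg$ with $c$ independent of $\eps$, and $f\asymp g$ means $f\lesssim g\lesssim f$. In Appendices~\ref{a:blocks}--\ref{a:entropy}, $c$ depends only on $(p,q,\lambda,l,B)$.
\end{itemize}

\section{Proofs}
\label{s:proofs}

\subsection{Auxiliary Results}
\label{a:aux}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Each unit is continuous, affine in $K$ and non-decreasing in $T$. It is at most $1$ when $K=0$, and at most $0$ when $T=0$ or $K\ge e^{-\xi}$. Hence $\phi^{(n)}_\theta$ is continuous, convex in $K$, non-decreasing in $T$, and satisfies~\eqref{eq:AF}.

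If $|\theta|_\infty\le R$, then $\phi^{(n)}_\theta$ vanishes for $K\ge e^R$ and does not depend on $T$ for $T\ge R+e^R$. On $[0,R+e^R]\times[0,e^R]$ the units are Lipschitz in such $\theta$, uniformly in $(T,K)$. The weight $e^{-lT}(1+K)^q$ is at most $(1+e^R)^q$ for $K\le e^R$, which proves the second claim.
\end{proof}

\begin{lemma}[Switching On a Line]
\label{lem:unit}
Let $C\in\CAF$ and $0\le\tau<\tau'$. Suppose that $\ell(K)=a-bK$, with $b\ge0$, satisfies $\ell\le C(\tau,\cdot)$ on $[0,\infty)$. For any $\xi$, the unit $U$ with parameters $(a,b,-\log(\tau'-\tau),\tau)$ satisfies $U\le C$ on $[0,\infty)^2$, and $U(T,K)=\ell(K)-e^\xi K$ for $T\ge\tau'$.
\end{lemma}
\begin{proof}
For $T\le\tau$ we have $U\le0\le C$. For $T\ge\tau$ we have $U(T,K)\le\ell(K)\le C(\tau,K)\le C(T,K)$. Finally $a\le C(\tau,0)=1\le(T-\tau)/(\tau'-\tau)$ for $T\ge\tau'$, so the minimum in $U$ then equals $a$.
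\end{proof}

The next lemma is standard; compare~\cite{ChenChen}.

\begin{lemma}[Density of Sampling Networks]
\label{lem:density}
Let $\cK\subseteq\cH$ be compact. Every continuous $g:\cK\to\R^D$ is a uniform limit of sampling networks.
\end{lemma}
\begin{proof}
Polynomials in finitely many evaluations $u(x)$ form an algebra of continuous functions on $\cK$ which contains the constants and separates points. By the Stone--Weierstrass theorem, we may assume $g(u)=g_0(u(x_1),\dots,u(x_m))$ with $g_0$ polynomial. The sample vectors form a compact subset of $\R^m$. On such a set, ReLU networks with one hidden layer approximate every continuous function uniformly~\cite{LLPS}.
\end{proof}

\subsection{Proof of Positive Results}

\subsubsection{Dyadic Blocks and Parabolic Probes}
\label{a:blocks}
Fix $0<\eps<1$ and put $A_0\eqdef3\cdot2^pe^\lambda B$. For $(t,k)\in\N^2$ write $x=2^k$ and define
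\[
R_{t,k}\eqdef[t,t+1]\times[x-1,2x-1],\qquad A\eqdef A_0\min\{1,e^{\lambda t}x^{-p}\},\qquad\delta\eqdef\eps\,e^{lt}(2x)^{-q}.
\]
We suppress the dependence of $x$, $A$ and $\delta$ on the block. The blocks cover $[0,\infty)^2$, and
\begin{equation}
\label{eq:blocknorm}
|G|\le\delta\text{ on each block}\quad\Longrightarrow\quad\nrm{G}\le\eps .
\end{equation}
Call a block \emph{active} if $A>\delta$. The block $R_{0,0}$ is active.

\begin{lemma}[Block Estimates]
\label{lem:blocks}
There is $\nu>0$, depending only on the exponents, such that:
\begin{enumerate}
\item[(a)] If $C\in\cB$ and $(T,K)\in R_{t,k}$, then $C(T,K)\le A/2$, and every subgradient $-b$ of the extended slice $C(T,\cdot)$ at $K$ satisfies $0\le b\le A/x$.
\item[(b)] $A/\delta\lesssim\eps^{-1}e^{-\nu(t+k)}$. In particular, only finitely many blocks are active.
\item[(c)] On active blocks, $\delta\gtrsim\eps^{p/(p-q)}$.
\end{enumerate}
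\end{lemma}
\begin{proof}
(a) Put $K'=(K-1)/2$, so that $1+K'=K-K'\ge x/2$. If $K'\ge0$, then
\[
C(T,K')\le\min\{1,Be^{\lambda(t+1)}2^px^{-p}\}\le A/3 .
\]
If $K'<0$, then $x=1$, $A=A_0\ge3$ and $C(T,K')\le3/2\le A/2$. In both cases $C(T,K)\le C(T,K')\le A/2$ and $b\,(K-K')\le C(T,K')-C(T,K)\le A/2$.

(b) By~\eqref{eq:exponents} we can choose $q/p<\vartheta<\min\{1,l/\lambda\}$. Since $\min\{1,y\}\le y^\vartheta$,
\[
A/\delta\le2^qA_0\,\eps^{-1}e^{-(l-\vartheta\lambda)t}\,2^{-(\vartheta p-q)k}.
\]

(c) On an active block $x^p<A_0e^{\lambda t}/\delta$. Hence
\[
\delta\ge2^{-q}\eps\,e^{(l-q\lambda/p)t}(\delta/A_0)^{q/p}\ge2^{-q}\eps\,(\delta/A_0)^{q/p},
\]
and we solve for $\delta$.
\end{proof}

For an active block let $P\eqdef\lceil\sqrt{A/\delta}\,\rceil$ and $Z\eqdef\{i/P:i\in\mathbb{Z},\ -P\le i\le2P\}$, so that $\#Z\le7\sqrt{A/\delta}$. For $z\in Z$, $C\in\cB$ and every $T\ge0$, define
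\[
\Pi_z(K)\eqdef\frac A2\Big(\frac Kx-z\Big)^2,\qquad m_z(T)\eqdef\min_{K\in\R}\big[C(T,K)+\Pi_z(K)\big].
\]
These are values of the Moreau envelope~\cite{Moreau} of the slice. Sampling it is a functional form of the construction of Dudley~\cite{Dudley} and Bronshtein and Ivanov~\cite{BI}, who project a net of exterior points onto a convex body. The function $m_z$ is non-negative and non-decreasing. It is continuous, because
\begin{equation}
\label{eq:mlip}
|m_z(T)-m_z(T')|\le\sup_K|C(T,K)-C(T',K)| .
\end{equation}
By definition,
\begin{equation}
\label{eq:below}
m_z(T)-\Pi_z(K)\le C(T,K)\qquad\text{for all }T\ge0,\ K\in\R .
\end{equation}

\begin{lemma}[Probes Recover the Surface]
\label{lem:probe}
For $C\in\cB$ and $(T,K)$ in an active block, there is $z\in Z$ with
\[
m_z(T)\le2A\qquad\text{and}\qquad m_z(T)-\Pi_z(K)\ge C(T,K)-\delta/8 .
\]
\end{lemma}
\begin{proof}
Let $-b$ be a subgradient of $C(T,\cdot)$ at $K$ and put $z^*=K/x-bx/A$. By Lemma~\ref{lem:blocks}(a), $z^*\in[-1,2]$. Choose $z\in Z$ with $|z-z^*|\le1/(2P)$. Then $\Pi_z'(K)=b+(A/x)(z^*-z)$. For every $y\in\R$,
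\begin{align*}
C(T,K+y)+\Pi_z(K+y)-C(T,K)-\Pi_z(K)&\ge\frac Ax(z^*-z)y+\frac{A}{2x^2}y^2\\
&\ge-\frac A2(z^*-z)^2\ge-\frac\delta8 .
\end{align*}
Minimizing over $y$ gives the second claim. Since $|K/x-z|\le3/2$, we also have $m_z(T)\le C(T,K)+\Pi_z(K)\le A/2+9A/8\le2A$.
\end{proof}

\subsubsection{Proof of Continuous Compression}
\label{a:selection}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
\emph{Step 1: tangent lines.} Fix an active block $R_{t,k}$ and $z\in Z$. For $C\in\cB$ and $T\ge0$, let $y$ be the unique minimizer in the definition of $m_z(T)$, and put
\[
\ell_T(K)\eqdef m_z(T)-\Pi_z(y)-\Pi_z'(y)(K-y).
\]
Then $\ell_T(y)=C(T,y)$, and $-\Pi_z'(y)$ is a subgradient of $C(T,\cdot)$ at $y$, hence non-positive. The line $\ell_T$ is also tangent to the concave function $m_z(T)-\Pi_z$. Therefore
\begin{equation}
\label{eq:separate}
m_z(T)-\Pi_z\le\ell_T\le C(T,\cdot)\qquad\text{on }\R .
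\end{equation}

\emph{Step 2: clocks and units.} The function
\[
g(T)\eqdef m_z(T)-m_z(0)+\frac{\delta\,T}{8(t+1)}
\]
is a continuous increasing bijection of $[0,\infty)$. Put $\tau_r\eqdef g^{-1}(r\delta/8)$ for $r\in\N$. Placing knots at level crossings is the classical device for free-knot approximation of functions of bounded variation; see~\cite{DeVore}. The linear term in $g$ will make the knots continuous in $C$.

For each integer $0\le r\le16A/\delta$, take the unit of Lemma~\ref{lem:unit} for the line $\ell_{\tau_r}$ and the times $\tau_r<\tau_{r+1}$. Do this for all active blocks and all $z\in Z$. Let $e^\xi$ be the minimum of $\delta/(4x)$ over the active blocks. This defines $\Theta_\eps(C)$. The number of units does not depend on $C$, and Lemma~\ref{lem:blocks}(b) gives
\[
n\le\sum_{\text{active}}7\sqrt{A/\delta}\cdot17A/\delta\lesssim\eps^{-3/2}\sum_{t,k\in\N}e^{-3\nu(t+k)/2}\lesssim\eps^{-3/2}.
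\]

\emph{Step 3: accuracy.} Write $\widehat C=\phi^{(n)}_{\Theta_\eps(C)}$. By Lemma~\ref{lem:unit}, $0\le\widehat C\le C$. On an inactive block this gives $C-\widehat C\le A\le\delta$.

Let $(T,K)$ lie in an active block and take $z$ from Lemma~\ref{lem:probe}. Then $g(T)\le2A+\delta/8$. Let $j=\lfloor8g(T)/\delta\rfloor$, so that $\tau_j\le T<\tau_{j+1}$ and $j\le16A/\delta+1$.

If $j=0$, then $m_z(T)\le m_z(0)+\delta/8$, and~\eqref{eq:below} gives
\[
\widehat C(T,K)\ge C(0,K)\ge m_z(0)-\Pi_z(K)\ge C(T,K)-\delta/4 .
\]
If $j\ge1$, the unit with index $r=j-1$ is present and $T\ge\tau_{r+1}$. Moreover $e^\xi K\le\delta/2$ and $m_z(T)-m_z(\tau_r)\le g(T)-g(\tau_r)\le\delta/4$. By Lemma~\ref{lem:unit} and~\eqref{eq:separate},
\[
\widehat C(T,K)\ge\ell_{\tau_r}(K)-\frac\delta2\ge m_z(T)-\Pi_z(K)-\frac{3\delta}4\ge C(T,K)-\frac{7\delta}8 .
\]
Now~\eqref{eq:blocknorm} yields $\nrm{\widehat C-C}\le\eps$.

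\emph{Step 4: continuity.} Let $C_i\to C$ in $\cB$. Since $q\ge0$,
\begin{equation}
\label{eq:slicenorm}
\sup_K|C_i(T,K)-C(T,K)|\le e^{lT}\nrm{C_i-C}.
\end{equation}
Fix an active block and $z$. By~\eqref{eq:slicenorm} the clocks $g_i$ of $C_i$ converge pointwise to $g$. For $r\ge1$ and $0<\eta<\tau_r$, the inequalities $g(\tau_r-\eta)<r\delta/8<g(\tau_r+\eta)$ therefore hold for $g_i$ when $i$ is large. Thus $\tau_r(C_i)\to\tau_r(C)$, while $\tau_0=0$ always. It follows that $-\log(\tau_{r+1}-\tau_r)$ converges too.

By~\eqref{eq:slicenorm} and the continuity of $T\mapsto C(T,\cdot)$, the slices $f_i=C_i(\tau_r(C_i),\cdot)$ converge uniformly on $\R$ to $f=C(\tau_r(C),\cdot)$. Hence $\min(f_i+\Pi_z)\to\min(f+\Pi_z)$. Both functions are strongly convex with constant $A/x^2$. Adding the strong convexity inequalities at their minimizers $y_i$ and $y$ gives
\[
(A/x^2)|y_i-y|^2\le2\sup|f_i-f|\longrightarrow0 .
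\]
So the slope and the intercept of $\ell_{\tau_r}$ converge. Every coordinate of $\Theta_\eps$ is therefore continuous.
\end{proof}

\subsubsection{The Entropy Bound}
\label{a:entropy}

\begin{proposition}[Entropy of Controlled Classes]
\label{prop:entropy}
There is $c>0$, depending only on $(p,q,\lambda,l,B)$, such that for every modulus $\omega$, every non-empty $\cY\subseteq\cY_\omega$ and every $0<\eps<1$,
\[
\log\cN(\cY,\eps)\lesssim\eps^{-3/2}\Lambda_\omega\big(c\,\eps^{p/(p-q)}\big).
\]
\end{proposition}
\begin{proof}
Fix an active block and put $\bar m_z=\min\{m_z,2A\}$. By~\eqref{eq:below} and Lemma~\ref{lem:probe}, on this block
\begin{equation}
\label{eq:sandwich}
0\le C(T,K)-\max_{z\in Z}\big[\bar m_z(T)-\Pi_z(K)\big]\le\delta/8 .
\end{equation}
Let $M=\lceil1/\omega^{-1}(\delta/4)\rceil$ and $V=\lfloor8A/\delta\rfloor\ge4A/\delta$. For each $z\in Z$, record the sequence
\[
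v_i=\big\lfloor4\bar m_z(t+i/M)/\delta\big\rfloor,\qquad0\le i<M .
\]
By monotonicity and~\eqref{eq:mlip}, on $[t+i/M,t+(i+1)/M]$ the function $\bar m_z$ takes values in $[v_i\delta/4,\,v_i\delta/4+\delta/2]$. By~\eqref{eq:sandwich}, two surfaces with the same records differ by at most $\delta/2+\delta/8$ on the block. On an inactive block, any two elements of $\cB$ differ by at most $\delta$. By~\eqref{eq:blocknorm}, the records of all active blocks split $\cY$ into sets of diameter at most $\eps$.

It remains to count the records. Each sequence is non-decreasing with values in $\{0,\dots,V\}$, so there are at most $\binom{M+V}{V}\le(e(1+M/V))^V$ choices for it. Since $A\ge x^{-p}$,
\[
1+\frac MV\le2+\frac{\delta/4}{A\,\omega^{-1}(\delta/4)}\le x^p\,e^{\Lambda_\omega(\delta/4)} .
\]
Consequently,
\[
\log\cN(\cY,\eps)\le\sum_{\text{active}}56\,(A/\delta)^{3/2}\big(1+pk\log2+\Lambda_\omega(\delta/4)\big).
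\]
The claim follows from Lemma~\ref{lem:blocks}(b) and (c), because $\Lambda_\omega$ is non-increasing and at least $\log2$.
\end{proof}

\subsubsection{From Surfaces to Operators}
\label{a:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ and $\Theta=\Theta_{\eps/4}$ be given by Theorem~\ref{thm:selection}.

(i) The map $\Theta\circ\cF$ is continuous on $\cK$, so its range is bounded. By Proposition~\ref{prop:cert}, the decoder is Lipschitz on the $1$-neighbourhood of this range. Lemma~\ref{lem:density} thus gives a sampling network $\alpha$ with
\[
\sup_{u\in\cK}\big\|\phi^{(n)}_{\alpha(u)}-\phi^{(n)}_{\Theta(\cF(u))}\big\|_{q,l}\le\eps/2 .
\]
The triangle inequality proves (i).

(ii) and (iii). Let $C_1,\dots,C_I\in\cB$ be such that each $\cF(u)$ is within $\eps/4$ of some $C_i$. Put $\theta_i=\Theta(C_i)$ and $d_i(u)=\nrm{\cF(u)-C_i}\le B$. For $t>0$ let $w(u)=\operatorname{Softmax}\big((-t\,d_i(u))_{i=1}^I\big)$. If $d_i(u)>\eps/2$, then $w_i(u)\le e^{-t\eps/4}$. Hence, for large $t$,
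\[
\sum_iw_i(u)\,d_i(u)\le\frac\eps2+BIe^{-t\eps/4}\le\frac{5\eps}8\qquad\text{for all }u\in\cK .
\]
The scores $-t\,d_i$ are continuous and the softmax is Lipschitz. By Lemma~\ref{lem:density}, there is a sampling network $\alpha$ with $\sum_i\operatorname{Softmax}(\alpha(u))_i\,d_i(u)\le3\eps/4$ on $\cK$. Since $\nrm{\phi^{(n)}_{\theta_i}-C_i}\le\eps/4$, the dictionary AFNO with these atoms and this network is $\eps$-accurate.

For (ii), take a minimal $\eps/4$-net of $\cF(\cK)$. If $\cF$ is $L$-Lipschitz, it maps an $\eps/(4L)$-net of $\cK$ to an $\eps/4$-net of $\cF(\cK)$. For (iii), take a minimal $\eps/4$-net of $\cY_\omega$ and apply Proposition~\ref{prop:entropy}. The last assertion follows by applying the definition of regularity a bounded number of times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
Let $r=\eps/(4L)$ and let $u_1,\dots,u_I\in\cK$ be an $r$-net with $I=O(\eps^{-d})$. Take the atoms with parameters $\theta_i=\Theta_{\eps/4}(\cF(u_i))$ and the affine scores
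\[
\alpha(u)_i=t\,\big(2\langle u,u_i\rangle-|u_i|^2\big)=t|u|^2-t|u-u_i|^2 .
\]
An index with $|u-u_i|>2r$ has weight at most $e^{-3tr^2}$. The error is therefore at most $\eps/4+2Lr+BIe^{-3tr^2}$, which is at most $\eps$ for a large $t$ independent of $\cF$. Affine maps are ReLU networks, since $y=y^+-(-y)^+$. The model has $O(I(d+n))$ parameters. Only the $\theta_i$ depend on $\cF$, and they do so continuously by Theorem~\ref{thm:selection}.
\end{proof}

\subsection{Proof of Negative Results}

\subsubsection{Proof of the Butterfly Inequality}
\label{a:butterfly}

\begin{proof}[Proof of Proposition~\ref{prop:butterfly}]
We use the extended slices, so that $\beta_j\ge0$ for all $j\ge0$. Write $\nabla f(j)=f(j+1)-f(j)$. For $j\ge-1$ put
\[
f_T(j)\eqdef C(T,jh)+C(T,(j+1)h),\qquad E(T)\eqdef\sum_{j\ge-1}\big(\nabla f_T(j)\big)^2 .
\]
We have $-2h\le\nabla f_T\le0$, $f_T(-1)=2+h$ and $f_T(j)\to0$. Thus $0\le E(T)\le2h(2+h)\le6h$.

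Fix $T\le T'$ and put
\[
d_j=C(T',jh)-C(T,jh)\ge0,\qquad w_j=\beta_j(T)+\beta_j(T')\ge0 .
\]
The difference $\beta_j(T')-\beta_j(T)=d_{j-1}-2d_j+d_{j+1}$ is bounded in absolute value both by $w_j$ and by $d_{j-1}+2d_j+d_{j+1}$. Hence
\begin{equation}
\label{eq:product}
\sum_{j\ge1}\big(\beta_j(T')-\beta_j(T)\big)^2\le\sum_{j\ge1}(d_{j-1}+2d_j+d_{j+1})w_j\le\sum_{j\ge0}(d_j+d_{j+1})(w_j+w_{j+1}).
\end{equation}
Let $u=f_{T'}-f_T$ and $v=f_{T'}+f_T$. For $j\ge0$ we have $u(j)=d_j+d_{j+1}$ and $\nabla v(j)-\nabla v(j-1)=w_j+w_{j+1}$. Also $u(-1)=0$, $u(j)\to0$, and $\nabla v$ is bounded. Summation by parts shows that the last sum in~\eqref{eq:product} equals
\[
-\sum_{j\ge-1}\nabla u(j)\,\nabla v(j)=E(T)-E(T').
\]
Summing over the pairs $(T_{i-1},T_i)$ gives the bound $E(T_0)-E(T_M)\le6h$.
\end{proof}

\subsubsection{A Family of Hard Surfaces}
\label{a:hard}
Put
\[
\gamma\eqdef\min\{\tfrac12,\omega(1)\},\qquad T_*\eqdef\frac{p\log3}{\lambda},\qquad W\eqdef e^{l(T_*+2)},\qquad\eps_0\eqdef\frac{\gamma}{4096\,W}.
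\]
Given $0<\eps\le\eps_0$, let $J$ be the largest positive integer with $\gamma/(256J^2)\ge16W\eps$, and set
\[
h\eqdef\frac1{4J},\qquad\eta\eqdef\frac{\gamma h^2}{16},\qquad N\eqdef\frac1{4h^3}.
\]
Then
\begin{equation}
\label{eq:scales}
16W\eps\le\eta\le64W\eps,\qquad N\asymp\eps^{-3/2}.
\end{equation}
The base surface moves from the point mass at $1$ towards the uniform law on $[0,2]$:
\[
C_*(T,K)\eqdef(1-\mu(T))(1-K)^++\mu(T)\frac{((2-K)^+)^2}{4},\qquad\mu(T)\eqdef\gamma\min\{(T-T_*)^+,2\}.
\]
We perturb it on $R_*\eqdef[T_*+1,T_*+2]\times[1,3/2]$. Every function $G$ satisfies
\begin{equation}
\label{eq:Rstar}
\sup_{R_*}|G|\le W\nrm{G}.
\end{equation}
Tile $R_*$ by $N$ \emph{cells} $\Gamma=[t_\Gamma,t_\Gamma+h^2]\times[k_\Gamma-h,k_\Gamma+h]$. There are $h^{-2}$ of them along maturity and $J$ along strike, and each centre $k_\Gamma$ is a multiple of $h$.

Let $Q\ge2$ be even, and divide the maturity interval of each cell into $Q$ equal \emph{slots}, numbered $1,\dots,Q$. For $1\le s\le Q$ define
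\[
g_s(y)\eqdef\min\{(Qy-s+1)^+,1\}-y\quad(0\le y\le1),\qquad\psi(y)\eqdef(1-y^2)^2\quad(|y|\le1).
\]
Then $g_s(0)=g_s(1)=0$, $|g_s|\le1$ and $-1\le g_s'\le Q$ almost everywhere. Also $0\le\psi\le1$, $|\psi''|\le8$, and $\psi$ and $\psi'$ vanish at $\pm1$.

A \emph{word} $\sigma$ assigns a slot $\sigma(\Gamma)$ to each cell. Let $C_\sigma=C_*$ outside $R_*$, and on the cell $\Gamma$ let
\[
C_\sigma(T,K)\eqdef C_*(T,K)+\eta\,g_{\sigma(\Gamma)}\Big(\frac{T-t_\Gamma}{h^2}\Big)\,\psi\Big(\frac{K-k_\Gamma}{h}\Big).
\]

\begin{lemma}[Admissibility]
\label{lem:admissible}
Let $t_*=\omega^{-1}(4\eta)$ and $Q_*=2\lfloor h^2/t_*\rfloor$. Then $Q_*\ge2$ and $\log Q_*\ge\Lambda_\omega(4\eta)$. For every even $2\le Q\le Q_*$, the surfaces $C_*$ and $C_\sigma$ lie in $\cY_\omega$, and $\nrm{C_\sigma-C_*}\le3^q\eta$.
\end{lemma}
\begin{proof}
Concavity gives
\begin{equation}
\label{eq:concave}
\omega(t)\ge\omega(t')\min\{1,t/t'\}\qquad\text{for all }t,t'>0 .
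\end{equation}
In particular $\omega(h^2/4)\ge\gamma h^2/4=4\eta$, so $y=h^2/t_*\ge4$. Hence $Q_*\ge2y-2\ge2+y\ge2+4\eta/t_*$, which proves the first two claims.

\emph{No-arbitrage.} The surface $C_*$ lies in $\CAF$, because $\mu$ is non-decreasing with values in $[0,1]$ and
\[
0\le\tfrac14((2-K)^+)^2-(1-K)^+\le\tfrac14\qquad\text{for }K\ge0 .
\]
The perturbation $C_\sigma-C_*$ is Lipschitz, is $C^1$ and piecewise $C^2$ in $K$, and vanishes outside $R_*$. In the interior of $R_*$ we have $\partial_TC_*\ge\gamma/16$ and $\partial_{KK}C_*=\mu/2\ge\gamma/2$. Almost everywhere in $R_*$, therefore,
\[
\partial_TC_\sigma\ge\frac\gamma{16}-\frac{\eta}{h^2}=0,\qquad\partial_{KK}C_\sigma\ge\frac\gamma2-\frac{8\eta}{h^2}=0 .
\]
The only kink in strike is the convex kink of $C_*$ at $K=1$, and~\eqref{eq:AF} is unaffected. Thus $C_\sigma\in\CAF$.

\emph{Weighted bound.} For $T\le T_*$ the surfaces equal $(1-K)^+$, and $(1+K)^p(1-K)^+\le B$ because $\cB$ is non-empty. For $T\ge T_*$ they are at most $1$ and vanish for $K\ge2$, while $e^{-\lambda T}3^p\le1\le B$. So they lie in $\cB$.

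\emph{Modulus.} Over a maturity interval of length $t$, the surface $C_*$ changes by at most $(\gamma/4)\min\{t,2\}\le\omega(t)/2$, by~\eqref{eq:concave} with $t'=1$. Since $Q\le2h^2/t_*$, the perturbation changes by at most
\[
\min\{2\eta,\ \eta Qt/h^2\}\le2\eta\min\{1,t/t_*\}\le\omega(t)/2,
\]
by~\eqref{eq:concave} with $t'=t_*$. So $C_*,C_\sigma\in\cY_\omega$. The last claim holds because the perturbation is bounded by $\eta$ and $1+K\le3$ on $R_*$.
\end{proof}

Group the slots into the pairs $\{1,2\},\{3,4\},\dots$. For a word $\sigma$ define $v_\sigma\in\R^{NQ}$, indexed by cells and slots, as follows. Its $(\Gamma,s)$ entry is $1$ if $s=\sigma(\Gamma)$, is $-1$ if $s$ is the partner of $\sigma(\Gamma)$, and is $0$ otherwise. Thus $|v_\sigma|^2=2N$. The next lemma is the usual greedy construction of codes~\cite{Gilbert}.

\begin{lemma}[Many Weakly Correlated Words]
\label{lem:code}
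For $0<\rho<1$ there is a set $\Sigma$ of at least $Q^{\rho^2N/4}$ words such that $\langle v_\sigma,v_{\sigma'}\rangle\le2\rho N$ for all distinct $\sigma,\sigma'\in\Sigma$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and let $\sigma'$ be uniformly random. Then $\frac12\langle v_\sigma,v_{\sigma'}\rangle$ is a sum of $N$ independent variables $\zeta$, each equal to $1$ with probability $1/Q$, to $-1$ with probability $1/Q$, and to $0$ otherwise. Take $t=(\rho/2)\log Q$. Using $\cosh t-1\le t^2e^t/2$, $e^t\le\sqrt Q$ and $\log Q\le\sqrt Q$, we get
\[
\log\mathbb{E}\,e^{t\zeta}\le\frac2Q(\cosh t-1)\le\frac{t^2}{\sqrt Q}\le\frac{t\rho}2 .
\]
By Markov's inequality, $\langle v_\sigma,v_{\sigma'}\rangle>2\rho N$ has probability at most $e^{-t\rho N/2}=Q^{-\rho^2N/4}$.

Now choose words one at a time. After choosing $\sigma$, delete every $\sigma'$ with $\langle v_\sigma,v_{\sigma'}\rangle>2\rho N$, which includes $\sigma$ itself. Each step deletes at most a fraction $Q^{-\rho^2N/4}$ of all words.
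\end{proof}

\begin{lemma}[Each Atom Serves Few Words]
\label{lem:key}
Take $Q=Q_*$, $\rho=\gamma^2/24576$, and $\Sigma$ as in Lemma~\ref{lem:code}. Then
\begin{equation}
\label{eq:codesize}
\log\#\Sigma\gtrsim\eps^{-3/2}\Lambda_\omega(256W\eps).
\end{equation}
Let $\Sigma'\subseteq\Sigma$ and $G_1,\dots,G_I\in\CAF$. If $\operatorname{co}\{G_1,\dots,G_I\}$ contains a surface within $\eps$ of $C_\sigma$ for each $\sigma\in\Sigma'$, then $I\ge\rho\,\#\Sigma'$.
\end{lemma}
\begin{proof}
The bound~\eqref{eq:codesize} follows from Lemmas~\ref{lem:admissible} and~\ref{lem:code} and from~\eqref{eq:scales}.

Define a linear map $X$ from surfaces to $\R^{NQ}$. The $(\Gamma,s)$ entry of $X(G)$ is the value of the butterfly
\[
G(T,k_\Gamma-h)-2G(T,k_\Gamma)+G(T,k_\Gamma+h)
\]
at the start of slot $s$ of $\Gamma$, minus its value at the end of that slot. Apply Proposition~\ref{prop:butterfly} to the partition of $[T_*+1,T_*+2]$ into slots. Together with~\eqref{eq:Rstar}, this gives
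\begin{equation}
\label{eq:Xbounds}
|X(G)|^2\le6h\quad\text{for }G\in\CAF,\qquad|X(G)|_\infty\le8W\nrm{G}\quad\text{for all }G .
\end{equation}
On the cell $\Gamma$, the butterfly of $C_\sigma$ equals $\mu(T)h^2/2-2\eta\,g_{\sigma(\Gamma)}((T-t_\Gamma)/h^2)$. Hence
\[
X(C_\sigma)_{\Gamma,s}=2\eta\,\mathbf{1}_{\{s=\sigma(\Gamma)\}}-\frac{2\eta}Q-\frac{\gamma h^4}{2Q},\qquad\text{and so}\qquad\langle v_\sigma,X(C_\sigma)\rangle=2\eta N .
\]
If $\nrm{G-C_\sigma}\le\eps$, then~\eqref{eq:Xbounds} and~\eqref{eq:scales} give
\[
\langle v_\sigma,X(G)\rangle\ge2\eta N-16NW\eps\ge\eta N .
\]
When $G$ is a convex combination of the atoms, some atom $G_i$ must satisfy $\langle v_\sigma,X(G_i)\rangle\ge\eta N$. We then say that $G_i$ \emph{serves} $\sigma$. Every word of $\Sigma'$ is served by some atom.

Suppose that $G_i$ serves $k\ge1$ words of $\Sigma$. We sum over these words and apply the Cauchy--Schwarz inequality, as in the Johnson bound of coding theory:
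\[
(k\eta N)^2\le|X(G_i)|^2\,\Big|\sum_\sigma v_\sigma\Big|^2\le6h\,(2Nk+2\rho Nk^2).
\]
Since $\eta^2N=\gamma^2h/1024$, this reads
\[
\frac1k+\rho\ge\frac{\eta^2N}{12h}=\frac{\gamma^2}{12288}=2\rho .
\]
So $k\le1/\rho$, and $\#\Sigma'\le I/\rho$.
\end{proof}

\subsubsection{Proofs of the Lower Bounds}
\label{a:lower}

We first turn a list of surfaces into a Lipschitz operator. Put $r\eqdef4\cdot3^q\eta/L$. Let $u_1,\dots,u_P\in\cH$ have mutual distances greater than $r$, and let $C_1,\dots,C_P\in\cY_\omega$ be within $3^q\eta$ of $C_*$. Define
\begin{equation}
\label{eq:operator}
\cF(u)\eqdef C_*+\sum_{i=1}^P\Big(1-\frac{2\|u-u_i\|_\cH}{r}\Big)^+(C_i-C_*).
\end{equation}
At most one term of the sum is non-zero at each $u$. Hence $\cF(u_i)=C_i$, and $\cF$ maps $\cH$ into the convex set $\cY_\omega$. At most two terms contribute to $\cF(u)-\cF(u')$, and each is Lipschitz with constant $2\cdot3^q\eta/r=L/2$. So $\cF$ is $L$-Lipschitz.

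\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Take $\Sigma$ from Lemma~\ref{lem:key} and put $P=\min\{\cN(\cK,r),\#\Sigma\}$. A maximal subset of $\cK$ with mutual distances greater than $r$ is an $r$-net, so it contains $P$ distinct points $u_i$. Choose distinct words $\sigma_1,\dots,\sigma_P\in\Sigma$ and use~\eqref{eq:operator} with $C_i=C_{\sigma_i}$. Lemma~\ref{lem:key} gives $I\ge\rho P$. The theorem follows from~\eqref{eq:codesize} and~\eqref{eq:scales}, with $c_4=256\cdot3^qW$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
By Lemma~\ref{lem:key}, $\rho\,\#\Sigma\le\mathcal{I}(\cY_\omega,\eps)\le\cN(\cY_\omega,\eps)$. Bound the left side by~\eqref{eq:codesize} and the right side by Proposition~\ref{prop:entropy}. For small $\eps$, regularity gives $\Lambda_\omega(256W\eps)\ge\Lambda_\omega(\sqrt\eps)\gtrsim\Lambda_\omega(\eps)$ and $\Lambda_\omega(c\,\eps^{p/(p-q)})\lesssim\Lambda_\omega(\eps)$.
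\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Take $Q=2$. Then $g_1(y)=\min\{y,1-y\}=-g_2(y)$. For $z\in[-1,1]^N$, define $C^z$ in the same way as $C_\sigma$, with $z_\Gamma\,g_1$ in place of $g_{\sigma(\Gamma)}$. It is a convex combination of the $C_\sigma$, so it lies in $\cY_\omega$. Evaluating at the centres of the cells and using~\eqref{eq:Rstar}, we find
\begin{equation}
\label{eq:cube}
\frac{\eta}{2W}|z-z'|_\infty\le\nrm{C^z-C^{z'}}\le3^q\eta\,|z-z'|_\infty .
\end{equation}
Choose orthonormal vectors $e_\Gamma\in\cH$, one for each cell, and let $\cK=\{r\sum_\Gamma z_\Gamma e_\Gamma:z\in[-1,1]^N\}$. Put $\cF(u)=C^{z(u)}$, where $z(u)_\Gamma$ is $\langle u,e_\Gamma\rangle_\cH/r$ truncated to $[-1,1]$. By~\eqref{eq:cube}, $\cF$ is $L$-Lipschitz.

Suppose that $D<N$. The boundary of the cube is mapped onto the sphere $S^{N-1}$ by an odd homeomorphism. By the Borsuk--Ulam theorem, the continuous map $z\mapsto\alpha(r\sum_\Gamma z_\Gamma e_\Gamma)$ takes the same value at $z$ and $-z$ for some $z$ with $|z|_\infty=1$. Accuracy then forces $\nrm{C^z-C^{-z}}\le2\eps$. But~\eqref{eq:cube} and~\eqref{eq:scales} give $\nrm{C^z-C^{-z}}\ge\eta/W\ge16\eps$. Hence $D\ge N\gtrsim\eps^{-3/2}$.
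\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paramlower}]
For $\cK=[0,1]^d$ and small $\eps$, the minimum in Theorem~\ref{thm:dict} is of order $\eps^{-d}$. This proves the first claim.

For the second, choose $P\gtrsim\eps^{-d}$ points of $[0,1]^d$ with mutual distances greater than $r$. For $z=(z_1,\dots,z_P)\in([-1,1]^N)^P$, let $\cF_z$ be the operator~\eqref{eq:operator} with $C_i=C^{z_i}$. By~\eqref{eq:cube}, the map $z\mapsto\cF_z$ is continuous, and $\cF_z$ and $\cF_{-z}$ are at uniform distance at least $16\eps$ when $|z|_\infty=1$. An $\eps$-accurate scheme must assign them different parameters. The Borsuk--Ulam theorem now gives $D\ge NP\gtrsim\eps^{-d-3/2}$.
\end{proof}

\subsection{Proof of the Exponential Separation}
\label{a:separation}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
The class $\cY_\omega$ is totally bounded by Proposition~\ref{prop:entropy}. It is complete, since its defining conditions pass to locally uniform limits; the decay in strike is preserved by the bound $\|C\|_{p,\lambda}\le B$. So it is compact. Restriction to $\cD$ is injective on $\cY_\omega$, and it is continuous into $\cH$ by dominated convergence. Thus $\cK$ is compact and the inverse map $\cF$ is continuous. Since $\cF(\cK)=\cY_\omega$, part (i) follows from Corollary~\ref{cor:entropy}.

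For (ii), use~\eqref{eq:interp} with $q/p<\vartheta<\min\{1,l/\lambda\}$. It gives positive integers $S$ and $R$, bounded by a polynomial in $1/\eps$, such that
\begin{equation}
\label{eq:outside}
e^{-lT}(1+K)^qC(T,K)\le\eps\qquad\text{for }C\in\cB\text{ and }(T,K)\notin[0,S]\times[0,R].
\end{equation}
Put $\delta=1/\lceil3(1+R)^q/\eps\rceil$ and $\Delta=1/\lceil2\delta^{-1/\kappa}\rceil$, so that $\omega(2\Delta)\le\delta$. For integers $0\le i\le S/\Delta$ and $0\le j<R/\delta$, let $\ell_{ij}$ be the secant line of $C(i\Delta,\cdot)$ over $[j\delta,(j+1)\delta]$, lowered by $\delta$.

On that interval the secant lies between $C(i\Delta,\cdot)$ and $C(i\Delta,\cdot)+\delta$, because the slice is convex and $1$-Lipschitz. Elsewhere it lies below the slice. Therefore $\ell_{ij}\le C(i\Delta,\cdot)$ everywhere, and $\ell_{ij}\ge C(i\Delta,\cdot)-\delta$ on the interval.

Take the units of Lemma~\ref{lem:unit} for the lines $\ell_{ij}$ and the times $i\Delta<(i+1)\Delta$, with $e^\xi=\delta/R$. Each decoder parameter is an affine function of at most two quotes at points of $\cD$, and the number of units is bounded by a polynomial in $1/\eps$.

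The output $\widehat C$ satisfies $0\le\widehat C\le C$, so~\eqref{eq:outside} controls the error outside the rectangle. Let $(T,K)\in[0,S]\times[0,R]$. If $T<\Delta$, then $\widehat C(T,K)\ge C(0,K)\ge C(T,K)-\delta$. Otherwise choose $i$ with $(i+1)\Delta\le T<(i+2)\Delta$ and $j$ with $K\in[j\delta,(j+1)\delta]$. Then
\[
\widehat C(T,K)\ge\ell_{ij}(K)-\delta\ge C(i\Delta,K)-2\delta\ge C(T,K)-3\delta .
\]
Since $3\delta(1+R)^q\le\eps$, the model is $\eps$-accurate.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKP} B.~Acciaio, A.~Kratsios and G.~Pammer. Designing universal causal deep learning models: the geometric (hyper)transformer. \emph{Mathematical Finance} 34 (2024), 671--735.

\bibitem{BI} E.~M.~Bronshtein and L.~D.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal} 16 (1975), 852--853.

\bibitem{SANOS} H.~Buehler, B.~Horvath, A.~Kratsios, Y.~Limmer and R.~Saqur. SANOS: smooth strictly arbitrage-free non-parametric option surfaces. arXiv:2601.11209, 2026.

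\bibitem{DYSANOS} H.~Buehler, B.~Horvath, A.~Kratsios and M.~Wiese. DYSANOS: generative dynamic smooth arbitrage-free non-parametric option surfaces. arXiv:2608.12587, 2026.

\bibitem{CP} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Inventiones Mathematicae} 94 (1988), 479--504.

\bibitem{ChenChen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Transactions on Neural Networks} 6 (1995), 911--917.

\bibitem{DeVore} R.~A.~DeVore. Nonlinear approximation. \emph{Acta Numerica} 7 (1998), 51--150.

\bibitem{DHM} R.~A.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica} 63 (1989), 469--478.

\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10 (1974), 227--236.

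\bibitem{Dugas} C.~Dugas, Y.~Bengio, F.~B\'elisle, C.~Nadeau and R.~Garcia. Incorporating functional knowledge in neural networks. \emph{Journal of Machine Learning Research} 10 (2009), 1239--1262.

\bibitem{Gilbert} E.~N.~Gilbert. A comparison of signalling alphabets. \emph{Bell System Technical Journal} 31 (1952), 504--522.

\bibitem{AFNO} A.~Kratsios, Y.~Limmer, H.~Buehler, B.~Horvath and R.~Saqur. AFNO: universal certifiably-arbitrage-free operator learning framework for European call-price surfaces. arXiv:2611.12899, 2026.

\bibitem{KZLD} A.~Kratsios, B.~Zamanlooy, T.~Liu and I.~Dokmani\'c. Universal approximation under constraints is possible with transformers. \emph{International Conference on Learning Representations}, 2022.

\bibitem{Krylov} N.~V.~Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. \emph{Siberian Mathematical Journal} 17 (1976), 226--236.

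\bibitem{LS} S.~Lanthaler and A.~M.~Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{Moreau} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93 (1965), 273--299.

\bibitem{Noguer} M.~Noguer i Alonso. The mathematics of volatility surfaces. arXiv:2608.05198, 2026.

\bibitem{Sill} J.~Sill. Monotonic networks. \emph{Advances in Neural Information Processing Systems} 10, 1997.

\bibitem{Tso} K.~Tso. On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations. \emph{Communications in Partial Differential Equations} 10 (1985), 543--553.

\bibitem{WJG} R.~Wiedemann, A.~Jacquier and L.~Gonon. Operator deep smoothing for implied volatility. \emph{International Conference on Learning Representations}, 2025.

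\bibitem{Zhang} J.~Zhang. Proof-carrying no-arbitrage surfaces: constructive PCA-Smolyak meets chain-consistent diffusion with c-EMOT certificates. arXiv:2511.09175, 2025.

\end{thebibliography}

\end{document}
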